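# Learning Ising models with arbitrary hidden nodes: The trade-off between girth and running time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to learn, in total variation distance, the observed marginal of a bounded-degree Ising model. The number and location of the hidden nodes are unrestricted, and the couplings may have either sign and be arbitrarily weak. Throughout the tree uniqueness regime, we learn a model with $p$ observed nodes and girth $g$ to constant accuracy in time $p^{O(1+(\log p)/g)}$, from polynomially many samples. The time is polynomial on graphs of logarithmic girth, and also on almost every regular graph. Matching lower bounds show that the order of the exponent is optimal, and that above the uniqueness threshold no girth condition permits polynomial time. The lower bounds are unconditional for statistical query algorithms. Assuming hardness of sparse parity with noise, they hold for all algorithms that output an efficiently computable probability mass function.

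## 1. Introduction

A model with hidden variables can be learned in two senses: one may recover its graph, or one may estimate the distribution of its observed variables. The first task requires every hidden node to leave a detectable trace in the data. The second is meaningful for every model, and it suffices for prediction and sampling. For binary trees, it can be carried out in polynomial time with no assumption on the hidden nodes [8, 13].

Cycles change the picture, because contributions from different paths can cancel. Hidden nodes can then create an interaction among many observed variables which is invisible in every proper subset of them [5]. Moitra, Mossel and Sandon [16] showed that high-temperature models can nevertheless be learned within earthmover distance $\varepsilon p$, and within $o(p)$ if the girth diverges. Such guarantees allow a small fraction of the coordinates of every sample to be wrong. They asked whether approximation in total variation is possible, and gave evidence against it for proper learners on graphs with short cycles.

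Does a girth condition make learning in total variation tractable? How large must the girth be, and up to which temperature does it help? We answer these questions at every noncritical temperature.

### 1.1. Our approach and contributions

Let $\Delta$ bound the degrees and $\beta$ the absolute couplings, and put $\alpha=(\Delta-1)\tanh\beta$. Tree uniqueness corresponds to $\alpha<1$. For constant accuracy, our results are as follows.

| Regime | Graph | Complexity |
|---|---|---|
| $\alpha<1$ | girth $\Omega(\log p)$, or random regular | polynomial |
| $\alpha<1$ | girth $g=o(\log p)$ | $p^{\Theta((\log p)/g)}$ |
| $\alpha>1$ | any prescribed girth | $p^{\Omega(\log p)}$ |

Our method does not locate the hidden nodes. We show that the conditional mean of an observed variable is close to a polynomial whose monomials lie on subtrees of logarithmic total length. Walking around such a subtree lists the variables of a monomial in an order in which most consecutive pairs are noticeably correlated. The number of exceptions is $O(1+(\log p)/g)$. We guess the exceptional steps, follow empirical correlations for the others, and regress on the resulting list of monomials.

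Only frustrated cycles, whose couplings have negative product, cause cancellations. The upper bound therefore holds with the girth replaced by the length of the shortest frustrated cycle.

### 1.2. Related work

Fully observed Ising models of bounded degree can be learned at any temperature [4, 14], whereas hidden nodes lead to hardness [3, 5, 17]. Efficient methods exist for ferromagnetic models in which each observed node has a bounded Markov blanket [5, 10]. In our setting the blanket can contain all the observed nodes.

Anandkumar and Valluvan [2] recover large-girth latent graphs under correlation decay. They assume lower bounds on the couplings, and that hidden nodes are much closer to observed nodes than the girth. We use their idea that information distances remain reliable below the scale of the girth. We need neither assumption, and our accuracy requires accounting for interactions well beyond that scale.

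The closest work is [16], whose earthmover guarantees assume $\Delta\beta<1/2$. For logarithmic girth, we improve the metric to total variation and the temperature range to all $\alpha<1$. Our lower bound adapts their parity gadget, and applies to improper learners.

Risteski and Vuong [19] prove hardness of learning to sample beyond a spectral threshold. Chandrasekaran et al. [6] develop low-degree approximations for supervised learning under high-temperature models. For our problem, a degree bound alone gives only quasi-polynomial time.

## 2. System model

### 2.1. Ising models with hidden nodes

An Ising model on a finite graph $G=(W,E)$ is the distribution
$$
\mu(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_{u\in W}h_ux_u\Big),\qquad x\in\{-1,1\}^W,
$$
where every $J_e$ is nonzero. The observed set is an arbitrary subset $V=\{1,\dots,p\}$ of $W$, with marginal distribution $P$. The learner receives $n$ independent samples from $P$, and does not know $G$ or $|W|$. We write $\chi_S(x)=\prod_{i\in S}x_i$. Logarithms are natural and paths are self-avoiding.

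### 2.2. Conditions on the model

The *sign* of a path or cycle is the product of the signs of its couplings. A cycle of negative sign is *frustrated*.

**(A1) Bounded parameters.** The degrees are at most $\Delta$, where $\Delta\ge3$, and $|J_e|\le\beta$ and $|h_u|\le h_{\max}$.

**(A2) Uniqueness.** With $\theta=\tanh\beta$, we have $\alpha=(\Delta-1)\theta<1$.

**(A3) Few short cycles.** At least one of the following holds:

1. every frustrated cycle has at least $g$ edges;
2. every ball of radius $g$ induces a subgraph with at most one cycle.

The learner knows $\Delta,\beta,h_{\max}$ and $g$. All constants, including implicit ones, depend only on $\Delta,\beta,h_{\max}$. We assume (A1) and (A2) until the end of Section 4.

### 2.3. Edge lengths

Put $\theta_e=\tanh J_e$, and give $e$ the *length* $\ell(e)=\log(1/|\theta_e|)$. The length of a subgraph is the sum over its edges. Since $\theta<1/2$,
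$$
\ell(e)\ge\log2,\qquad |J_e|\le2|\theta_e|.
$$
In particular, a subgraph of length $L$ has at most $L/\log2\le2L$ edges. There are at most $\Delta(\Delta-1)^{k-1}$ paths with $k$ edges from any vertex $i$. Hence, with $M=2/(1-\alpha)$,
$$
\sum_{\pi\text{ from }i\text{ with at least }r\text{ edges}}e^{-\ell(\pi)}\le M\alpha^{r}\qquad(r>0).\tag{1}
$$

**Definition 1.** A set $S\subseteq V$ is *$L$-connected* if $|S|\le2L$ and $S$ is contained in a subtree of $G$ of length at most $L$.

## 3. Background on self-avoiding paths

Set $B=h_{\max}+\Delta\beta$, $c_0=1-\tanh^2B$ and $f_e(z)=\operatorname{atanh}(\theta_e\tanh z)$. For real $z$,
$$
f_e'(z)=\theta_e\,\frac{1-\tanh^2z}{1-\theta_e^2\tanh^2z}.\tag{2}
$$
Thus $f'_e$ has the sign of $J_e$ and $|f_e'|\le|\theta_e|$. Moreover $|f_e'|\ge c_0|\theta_e|$ on $[-B,B]$, and $\log|f_e'|$ is 2-Lipschitz.

Fix $v\in W$ and $U\subseteq W\setminus\{v\}$. Let $\mathbb T$ be the tree of paths from $v$, stopped on their first visit to $U$. Paths ending in $U$ are its *pinned leaves*. The following recursion is due to Weitz [21].

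**Lemma 1 (Tree recursion).** *We have $\mathbb E[X_v\mid X_U=x]=\tanh H_{\mathrm{root}}$, where for unpinned nodes $\omega$,*
$$
H_\omega=h_\omega+\sum_{c\text{ child of }\omega}m_c,\qquad
m_c=\begin{cases}f_e(H_c),&c\text{ unpinned},\\ J_ex_u,&c\text{ ends at }u\in U,\end{cases}
$$
*and $e$ is the last edge of $c$. If $\omega$ ends at $u$, then $h_\omega$ equals $h_u$ plus one term $\pm J_{uu'}$ for each neighbor $u'$ on $\omega$ other than the predecessor of $u$. These signs do not depend on $x$ or on the fields. In particular, $|H_\omega|\le B$.*

*Proof.* List the neighbors of $v$ as $u_1,\dots,u_k$. Let $Z_i$ be the partition function of $G-v$, with $U$ pinned, after adding the field $+J_{vu_j}$ at $u_j$ for $j\le i$ and $-J_{vu_j}$ for $j>i$. The conditional odds of $X_v=1$ are $e^{2h_v}\prod_iZ_i/Z_{i-1}$, and
$$
\frac{Z_i}{Z_{i-1}}=\frac{1+\theta_{vu_i}\mathbb E'X_{u_i}}{1-\theta_{vu_i}\mathbb E'X_{u_i}},
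$$
where $\mathbb E'$ refers to the model carrying only the added fields with $j\ne i$. Take logarithms and recurse. ∎

Differentiating gives a path expansion of the kind used in [7]. Put $K=1+3\log(1/c_0)$.

**Lemma 2 (Path expansion).** *For $i\neq j$,*
$$
\operatorname{Cov}(X_i,X_j)=\sum_{\pi:\,i\to j}\operatorname{sign}(\pi)\,w_\pi,\qquad e^{-K\ell(\pi)}\le w_\pi\le e^{-\ell(\pi)}.
$$
*Consequently $\sum_{j\ne i}|\operatorname{Cov}(X_i,X_j)|\le M$.*

*Proof.* The covariance equals $\partial\,\mathbb EX_i/\partial h_j$. Apply Lemma 1 with $v=i$ and $U=\varnothing$. The field $h_j$ enters once at each path ending in $j$, so the chain rule gives the expansion with
$$
w_\pi=(1-\tanh^2H_{\mathrm{root}})\prod_{\omega}|f'_{e(\omega)}(H_\omega)|.\tag{3}
$$
Here $\omega$ ranges over the nonempty prefixes of $\pi$, and $e(\omega)$ is the last edge of $\omega$. If $\pi$ has $k$ edges, then $c_0^{k+1}e^{-\ell(\pi)}\le w_\pi\le e^{-\ell(\pi)}$, and $k+1\le3\ell(\pi)$. The last claim follows from (1). ∎

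## 4. Method and guarantees for distribution estimation

### 4.1. Overview of algorithm

The method estimates the conditional mean of each $X_v$ given $X_1,\dots,X_{v-1}$. For a target accuracy $\gamma\in(0,1/2)$, set
$$
L=\frac1\eta\log\frac{10}{\sqrt{c_0\gamma}},\qquad s=\lceil C_1(1+L/g)\rceil,\qquad \Gamma=5e^L,
$$
where $\eta$ and $C_1$ are the constants of Lemmas 3 and 4 below.

**Algorithm 1 (TourRegression).**

1. Compute the empirical covariances $\widehat C_{ij}$. Put $\widehat d(i,j)=-\log|\widehat C_{ij}|$ if $|\widehat C_{ij}|\ge\frac12e^{-(K+2)L}$, and $\widehat d(i,j)=\infty$ otherwise.
2. Enumerate all *tours*. A tour is a sequence of at most $2L$ distinct observed nodes, with at most $s$ of its steps marked as *jumps*, such that the values of $\widehat d$ on the other steps sum to at most $2(K+3)L$. Let $\mathcal S$ consist of the node sets of the tours and the empty set.
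3. For each $v$, consider the polynomials $\psi=\sum_Sc_S\chi_S$ with $S\in\mathcal S$, $S\subseteq\{1,\dots,v-1\}$ and $\sum_S|c_S|\le\Gamma$. Minimize the empirical mean of $(X_v-\psi)^2$ among them, to within $c_0\gamma/2$. Clip the result to $[-\tanh B,\tanh B]$ and call it $\psi_v$.
4. Output $Q(x)=\prod_{v=1}^p\frac12\big(1+x_v\psi_v(x_1,\dots,x_{v-1})\big)$.

The output can be evaluated and sampled directly.

**Example with a single cycle.** Take an even cycle with zero fields, couplings of equal magnitude and exactly one negative coupling. Two antipodal nodes are uncorrelated, so a tour can step directly between them only by a jump. However, such a step crosses half of the cycle, and a short walk contains few steps of this kind.

### 4.2. Guarantees for the proposed method

**Theorem 1 (Learning guarantee).** *Under (A1)–(A3), there is a constant $C$ such that the following holds for all $\gamma,\kappa\in(0,1/2)$. From $n=\lceil C\gamma^{-C}\log(p/\kappa)\rceil$ samples, with probability at least $1-\kappa$, Algorithm 1 outputs $Q$ with $\mathrm{KL}(P\|Q)\le\gamma p$, in time*
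$$
p^{O(1+\log(1/\gamma)/g)}\,\gamma^{-O(1)}\log(1/\kappa).
$$

**Corollary 1 (Total variation).** *Under (A1)–(A3), total variation error $\varepsilon<1/2$ is achieved with probability $0.99$ from $(p/\varepsilon)^{O(1)}$ samples, in time $p^{O(1+\log(p/\varepsilon)/g)}\varepsilon^{-O(1)}$. Under (A1) and (A2), the time is polynomial in $p$ and $1/\varepsilon$ in both of the following cases.*

1. *The girth is $\Omega(\log p)$.*
2. *$G$ is a uniformly random $\Delta$-regular graph on $m$ nodes. With probability $1-o(1)$ as $m\to\infty$, the guarantee holds simultaneously for all admissible couplings, fields and observed sets.*

*Proof.* Take $\gamma=2\varepsilon^2/p$ and apply Pinsker's inequality. If $g\ge c\log p$, then $p^{\log(1/\varepsilon)/g}\le\varepsilon^{-1/c}$. By [15, Lemma 2.1], a random $\Delta$-regular graph satisfies (A3)(2) with $g=\lfloor\frac15\log_{\Delta-1}m\rfloor$, with probability $1-o(1)$. Finally, $m\ge p$. ∎

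**Remarks.**

1. The sample size does not depend on the girth or on the number of hidden nodes.
2. Whenever $g,p\to\infty$, the choice $\gamma=e^{-\min(g,\log p)}$ gives divergence $o(p)$ in polynomial time.

We prove Theorem 1 after two lemmas. The first identifies the monomials that are needed, and the second shows that tours find them.

### 4.3. Sparse expansion of conditional means

**Lemma 3 (Sparse expansion).** *There is a constant $\eta\in(0,1/2]$ such that the following holds for all $v\in V$, $U\subseteq V\setminus\{v\}$ and $L>0$. The function $\varphi(x)=\mathbb E[X_v\mid X_U=x]$ is uniformly within $5e^{-\eta L}$ of a polynomial $\sum_Sc_S\chi_S$, in which every $S$ is an $L$-connected subset of $U$ and $\sum_S|c_S|\le5e^L$.*

The proof extends contraction on the real line to a complex neighborhood, as in work on zeros of partition functions (see [20]). It uses a weighted norm of the type found in cluster expansions.

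*Proof.* Work on $\mathbb T$, and give each pinned leaf its own variable for now.

*Step 1: a weighted norm.* For a function $\psi$ of the variables below a node $\omega$, define
$$
\|\psi\|_\omega=\inf\sum_Ae^{\eta\ell(A)}\|\psi_A\|_\infty .
$$
The infimum is over decompositions $\psi=\sum_A\psi_A$, where $A$ ranges over the subtrees with top node $\omega$, and $\psi_A$ depends only on the pinned leaves in $A$. This norm dominates the supremum norm. It is submultiplicative, since $\ell(A\cup A')\le\ell(A)+\ell(A')$. If $c$ is a child of $\omega$ across the edge $e$, then for functions of the variables below $c$,
$$
\|\psi\|_\omega\le e^{\eta\ell(e)}\|\psi\|_c.\tag{4}
$$
Fix $r>0$. The descendants of $\omega$ within length $2r$ span a subtree whose length is at most some $\Lambda=\Lambda(r,\Delta)$. If $\psi$ depends only on these descendants, then
$$
\|\psi\|_\omega\le e^{\eta\Lambda}\|\psi\|_\infty.\tag{5}
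$$

*Step 2: truncation.* Obtain $\widetilde H_\omega$ from $H_\omega$ by setting to $+1$ all variables at length more than $r$ from $\omega$. Put $R_\omega=H_\omega-\widetilde H_\omega$. By (2), flipping one variable at length $t$ from $\omega$ changes $H_\omega$ by at most $4e^{-t}$. Choose $\eta_0>0$ with $(\Delta-1)\theta^{1-\eta_0}<1$. Then
$$
\|R_\omega\|_\infty\le\epsilon_r:=4e^{-\eta_0r}\sum_{k\ge1}\Delta(\Delta-1)^{k-1}\theta^{(1-\eta_0)k},
$$
and $\epsilon_r\to0$ as $r\to\infty$.

*Step 3: induction.* We show, from the leaves upward, that $\|R_\omega\|_\omega\le\delta$ at every unpinned node other than the root. The constant $\delta\le1/8$ is chosen below.

For an unpinned child $c$ of $\omega$, write $m_c=a_c+b_c$ with $a_c=f_e(\widetilde H_c)$. For a pinned child, put $a_c=m_c$ and $b_c=0$. In both cases $|a_c|\le2|\theta_e|$ and $|b_c|\le|\theta_e|\epsilon_r$.

In the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$, so $f_e$ is analytic there and bounded by $2|\theta_e|$. Cauchy's estimate on discs of radius $1/2$ gives $|f_e^{(k)}(z)|/k!\le2^{k+1}|\theta_e|$ for real $z$. For unpinned $c$, expand
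$$
b_c=\sum_{k\ge1}\frac{f_e^{(k)}(\widetilde H_c)}{k!}R_c^k .
$$
Use (2) for $k=1$ and Cauchy's estimate for $k\geq2$. Together with (5) and the induction hypothesis, this gives
$$
\|b_c\|_c\le e^{\eta\Lambda}|\theta_e|(\delta+16\delta^2).
$$

Call $c$ *near* if $\ell(e)\le r$, and *far* otherwise. Then
$$
R_\omega=\Big(h_\omega+\sum_{c\text{ near}}a_c-\widetilde H_\omega\Big)+\sum_{c\text{ far}}a_c+\sum_cb_c .
$$
The bracket depends only on descendants within length $2r$. The identity itself, with $\Delta\theta\le2$, bounds its supremum by $3\epsilon_r+2\Delta e^{-r}$. By (4) and (5), each far child has $\|a_c\|_\omega\le2e^{\eta\Lambda}e^{-r/2}$. So if $\omega$ has $d$ children,
$$
\|R_\omega\|_\omega\le e^{\eta\Lambda}\Big(3\epsilon_r+4\Delta e^{-r/2}+d\,\theta^{1-\eta}(\delta+16\delta^2)\Big).\tag{6}
$$

Choose the constants in the following order. First take $\delta\le1/8$ with $\alpha(1+16\delta)<1$. Next take $r$ so large that
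$$
3\epsilon_r+4\Delta e^{-r/2}+\alpha(\delta+16\delta^2)<\delta .
$$
Finally take $\eta\le1/2$ so small that $e^{\eta\Lambda}\le2$ and the right side of (6) is at most $\delta$ for $d=\Delta-1$. This closes the induction. At the root $d\le\Delta$, and (6) gives the bound $2\delta\le1/4$.

*Step 4: the polynomial.* The $k$th Taylor coefficient of $\tanh$ at a real point is at most $2^k$ in absolute value. Expanding $\varphi=\tanh(\widetilde H_{\mathrm{root}}+R_{\mathrm{root}})$ gives $\|\varphi\|_{\mathrm{root}}\le2\sum_{k\ge0}2^{-k}=4$. Take a decomposition of cost at most $5$, and discard the terms with $\ell(A)>L$. The error is at most $5e^{-\eta L}$.

Now identify the variables of leaves that end at the same vertex. Each remaining $A$ projects to a connected subgraph of $G$ of length at most $L$, and $\varphi_A$ involves at most $L/\log2$ variables. Its Fourier expansion therefore has at most $e^L$ monomials, all $L$-connected, with coefficients bounded by $\|\varphi_A\|_\infty$. Sum over $A$. ∎

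### 4.4. Counting cancellations

**Definition 2.** A path $\pi$ between distinct vertices $i$ and $j$ is *faithful* if $|\operatorname{Cov}(X_i,X_j)|\ge e^{-(K+2)\ell(\pi)}$.

**Lemma 4 (Few unfaithful paths).** *Assume (A3). There is a constant $C_1$ such that the following holds. Let $A$ be a subtree of $G$ with $\ell(A)\le L$, and let $\Pi$ be a family of paths in $A$ that uses each edge at most twice in total. Then at most $C_1(1+L/g)$ members of $\Pi$ are unfaithful.*

*Proof.* Choose a constant $c_1\le1/5$ so small that
$$
M\alpha^{g/2}\le\tfrac14e^{-Kt}\qquad\text{whenever }\log2\le t\le c_1g.\tag{7}
$$
This is possible because $g\ge t/c_1$ and $t$ is bounded away from zero. We may decrease $c_1$ later. At most $2L/(c_1g)$ members of $\Pi$ have length above $c_1g$.

Let $\pi$ be any other member, with endpoints $i$ and $j$. Call a path *short* if it has fewer than $g/2$ edges. Then $\pi$ is short. By (1) and (7), the paths that are not short contribute at most $w_\pi/4$ in absolute value to the expansion in Lemma 2. Also $w_\pi/4\ge e^{-(K+2)\ell(\pi)}$. Hence $\pi$ is faithful whenever the short paths together contribute at least $w_\pi/2$ in absolute value.

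*Case (A3)(1).* The symmetric difference of two short paths from $i$ to $j$ is an edge-disjoint union of cycles, each with fewer than $g$ edges. None is frustrated, so all short paths have the same sign. Thus $\pi$ is faithful.

*Case (A3)(2).* The ball of radius $g$ around $i$ contains at most one cycle, so there is at most one other short path $\pi'$ from $i$ to $j$. If $\pi$ is unfaithful, then $\pi'$ exists and $w_{\pi'}>w_\pi/2$. Write
$$
\pi=\pi_0\,\rho\,\pi_1,\qquad\pi'=\pi_0\,\rho'\,\pi_1,
$$
where $\rho$ and $\rho'$ are complementary arcs of the cycle $Z$.

Compare the two products (3). The factors along $\pi_0$ coincide. If $\pi_1$ is nonempty, its first edge is a bridge of the ball, and the part of the ball beyond it is a tree. Let $\omega$ and $\omega'$ be prefixes of $\pi$ and $\pi'$ ending with the same edge of $\pi_1$. The subtrees of $\mathbb T$ below them agree, with their fields, for $\lfloor g/2\rfloor$ levels. By (2),
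$$
|H_\omega-H_{\omega'}|\le2B\alpha^{\lfloor g/2\rfloor}.
$$
Since $\log|f_e'|$ is 2-Lipschitz, the products along $\pi_1$ differ by a factor at most $\exp(2Bg\alpha^{\lfloor g/2\rfloor})$. This is bounded by a constant $C_2\ge1$. Therefore
$$
\tfrac12<w_{\pi'}/w_\pi\le C_2\,e^{K\ell(\rho)-\ell(\rho')} .
$$
It follows that $\ell(Z)\le C_3\ell(\rho)$, where $C_3=K+1+2\log(2C_2)$.

Charge $\pi$ to $Z$. The arcs $\rho$ charged to one cycle $Z$ have total length at most $2\ell(Z)$, so $Z$ is charged at most $2C_3$ times.

Take $c_1\le1/(8C_3)$. A charged cycle then has at most $2C_3c_1g\le g/4$ edges. By (A3)(2), distinct charged cycles are more than $g/2$ edges apart. They all meet $A$, and a closed walk around $A$ has at most $4L$ steps. So there are at most $1+8L/g$ charged cycles, which proves the lemma. ∎

### 4.5. Proof of Theorem 1

Put $a=e^{-(K+2)L}$ and
$$
\tau=\min\Big\{\frac a{12},\ \frac{c_0\gamma}{8(1+\Gamma)^2}\Big\}.
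$$
Since $L=O(\log(1/\gamma))$, we have $1/\tau=\gamma^{-O(1)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\kappa$, all empirical moments of order at most $4L$ are within $\tau$ of their expectations. We work on this event. In particular, covariances have error at most $a/4$.

*The list is complete.* Let $S$ be $L$-connected, with subtree $A$. Order $S$ by first visit in a depth-first walk around $A$. The paths in $A$ between consecutive elements use each edge at most twice. Mark the unfaithful ones as jumps; by Lemma 4 there are at most $s$.

For a faithful path $\pi$ from $i$ to $j$, we have $|\operatorname{Cov}(X_i,X_j)|\ge e^{-(K+2)\ell(\pi)}\ge a$. Hence $|\widehat C_{ij}|\ge\frac34|\operatorname{Cov}(X_i,X_j)|$ and $\widehat d(i,j)\le(K+3)\ell(\pi)$. These bounds sum to at most $2(K+3)L$, so $S\in\mathcal S$.

*The list is short.* If $\widehat d(i,j)$ is finite, then $|\widehat C_{ij}|\le2|\operatorname{Cov}(X_i,X_j)|$. By Lemma 2, $\sum_{j\ne i}e^{-\widehat d(i,j)}\le2M$.

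Weight a marked sequence by the product of $e^{-\widehat d}$ over its unmarked steps. The sequences with $k$ nodes and at most $s$ jumps have total weight at most $2^kp^{s+1}(2M)^k$. Each tour has weight at least $e^{-2(K+3)L}$. The number of tours is therefore at most
$$
e^{2(K+3)L}\,p^{s+1}\sum_{k\le2L}(4M)^k=p^{s+1}e^{O(L)}.
$$
A prefix of a tour is a tour, so depth-first search enumerates them with polynomial overhead.

*The regression is accurate.* Let $\varphi_v=\mathbb E[X_v\mid X_1,\dots,X_{v-1}]$. For every feasible $\psi$, the empirical and true squared losses differ by at most $(1+\Gamma)^2\tau$. The true loss is $\mathbb E(X_v-\varphi_v)^2+\mathbb E(\varphi_v-\psi)^2$. The polynomial of Lemma 3 is feasible, and clipping cannot increase the distance to $\varphi_v$, since $|\varphi_v|\le\tanh B$. Thus
$$
\mathbb E(\varphi_v-\psi_v)^2\le25e^{-2\eta L}+2(1+\Gamma)^2\tau+c_0\gamma/2\le c_0\gamma .
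$$
By the chain rule and the bound of relative entropy by $\chi^2$-divergence,
$$
\mathrm{KL}(P\|Q)\le\sum_{v=1}^p\mathbb E\,\frac{(\varphi_v-\psi_v)^2}{1-\psi_v^2}\le\gamma p .
$$

*Running time.* Each regression minimizes a convex quadratic over an $\ell_1$ ball, with features bounded by one. The Frank–Wolfe method reaches the required accuracy in $O(\Gamma^2/\gamma)$ iterations [12]. The total time is polynomial in $n$, $1/\gamma$ and $p^{s+1}e^{O(L)}$, as claimed. ∎

## 5. Necessary conditions for efficient learning

We now show that neither the dependence on the girth nor the temperature threshold can be improved.

A *statistical query* of tolerance $\tau$ returns the expectation under $P$ of a chosen $[-1,1]$-valued function, with error at most $\tau$ [9]. Algorithm 1 can be implemented with tolerance $\gamma^{O(1)}$. It needs only covariances and gradients of the squared loss, and the Frank–Wolfe method tolerates approximate gradients [12].

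The *$(q,k)$ sparse parity problem* asks whether samples in $\{-1,1\}^q$ are uniform, or have mass function $2^{-q}(1+\chi_S/2)$ for an unknown $S$ of size $k$. It contains the decision form of sparse parity with noise rate $1/4$, with the label as one coordinate. The usual conjecture is that it requires time $q^{\Omega(k)}$ for $k=O(\log q)$.

**Theorem 2 (Lower bounds).** *Fix $\Delta\ge3$ and $\beta>0$. There is $c>0$ such that the following holds for all large $p$ and all integers $g\ge3$. Let $k\ge6$ be even, and suppose that either*
$$
k\le\frac{c\log p}{g},\qquad\text{or}\qquad\alpha>1\ \text{ and }\ k\le c\log p .
$$
*Consider zero-field models that satisfy (A1) and have girth at least $g$, with $p$ observed nodes and $pe^{O(g)}$ nodes in all. Suppose a learner achieves total variation error $1/3$, with probability $2/3$, on every such model.*

1. *If it makes $N$ statistical queries of tolerance $\tau$, then $N/\tau^2\ge p^{k/4}$, whatever the representation of its output.*
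2. *If it runs in time $T$ and outputs a mass function computable in time $T$, then the $(\lfloor\sqrt p\rfloor,k)$ sparse parity problem can be solved in time $T\cdot p^{O(1)}$.*

**Remarks.**

1. For $\alpha<1$, Theorems 1 and 2 show that the class of models with girth at least $g$ has polynomial statistical query complexity if and only if $g=\Omega(\log p)$.
2. For $\alpha>1$ and $g=\Theta(\log p)$, the hard models have only polynomially many hidden nodes.

In this section the *weight* of an edge is $\tanh J_e$, and all fields are zero.

### 5.1. Parities of degree three

**Lemma 5.** *There are absolute constants $a_0>0$ and $C_4$ with the following property. Let $0<a\le a_0$, let $k\ge6$ be even, and let $0<\nu\le a^{C_4k}$. Some model with $O(k)$ nodes, degrees at most three and absolute weights at most $a$ has $k$ nodes with marginal $2^{-k}(1+\nu\prod_ix_i)$.*

*Proof.* We split the vertices of a four-terminal gadget equivalent to that of [16]. Take terminals $t\in\mathbb F_2^2$, relays $r_{t,i}$, and hubs $u_{z,i}$, for $z\in\mathbb F_2^2$ and $i\in\mathbb F_2$. Add the following edges:

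- $t\,r_{t,0}$, $t\,r_{t,1}$ and $u_{z,0}\,u_{z,1}$, with weight $a$;
- $r_{t,z_1}\,u_{z,t_1}$, with weight $(-1)^{t\cdot z}a'$, for all $t$ and $z$.

Terminals have degree two, and the other nodes have degree three.

For $y\in\mathbb F_2^2$, map $u_{z,i}$ to $u_{z+y,i}$ and $r_{t,i}$ to $r_{t,i+y_1}$, and multiply the spins at $t,r_{t,0},r_{t,1}$ by $(-1)^{t\cdot y}$. This preserves the model, so all pair correlations between terminals vanish. Odd moments vanish by global spin flip. The terminal marginal is therefore $\frac1{16}(1+\lambda\prod_tx_t)$.

Writing each of the 28 edge factors as $1+\theta_ex_ux_v$ gives $\lambda=F(a,a')/D(a,a')$, where $F$ and $D$ are polynomials and $0<D\le2^{28}$.

At $a=1$, the edges of weight $a$ are contracted. With $J=\operatorname{atanh}a'$, a terminal configuration then has probability proportional to
$$
\prod_z\cosh\Big(J\sum_t(-1)^{t\cdot z}x_t\Big).
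$$
This equals $\cosh4J$ if $\prod_tx_t=1$, and $\cosh^42J$ otherwise. The two values differ by $\sinh^42J$, so $F$ is not the zero polynomial. Fix $b\in(0,1)$ such that $F(a,ba)$ is a nonzero polynomial in $a$, and set $a'=ba$. Then $|\lambda|\ge a^{C_4}$ for all sufficiently small $a$, with an absolute constant $C_4\ge1$.

Chain $j=(k-2)/2\ge2$ copies, joining terminals of consecutive copies by edges of weight $a$ and using each terminal at most once. After summing out the joined terminals, the remaining $k$ have marginal $2^{-k}(1+\lambda^ja^{j-1}\prod_ix_i)$. The coefficient has magnitude at least $a^{C_4k}$ and is linear in the weight of each joining edge. Adjust one of these weights to make it equal to $\nu$. ∎

### 5.2. Raising the girth

A *$g$-wire* is a zero-field model satisfying (A1), of girth at least $g$, with two terminals of degree one at distance at least $g$. Summing out its interior gives a factor proportional to $1+txx'$, where $t$ is the correlation of the terminals. A wire is thus exactly equivalent to an edge of weight $t$.

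**Lemma 6.** *Every $t$ with $0<|t|\le\theta^g$ is realized by a $g$-wire with $e^{O(g)}$ nodes. If $\alpha>1$, the same holds for $0<|t|\le t_0$, where $t_0>0$ does not depend on $g$.*

*Proof.* A path with $g$ edges proves the first claim. For the second we use three known results.

- For each $\Delta\ge3$ there are $\Delta$-regular expanders on $\Theta(m)$ vertices with girth $\Omega(\log m)$, for all large $m$ [18].
- On $\Delta$-regular expanders with diverging girth, bond percolation with fixed retention probability above $1/(\Delta-1)$ has, with probability tending to one, a component containing a constant fraction $c'$ of the vertices [1].
- In a zero-field Ising model with all couplings equal to $\beta>0$, the correlation of two vertices is at least their connection probability in bond percolation with retention probability $\tanh\beta$. This follows from the random-cluster representation and its comparison inequality [11, Chapters 1 and 3].

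Take such an expander with $e^{O(g)}$ vertices, large enough that its girth is at least $g$, the large component exists with probability at least $1/2$, and balls of radius $g$ contain at most a fraction $c'^2/4$ of the vertices. By averaging, some $u,v$ at distance at least $g$ are connected with probability at least $c'^2/4$.

A path from $u$ to $v$ uses exactly one edge at each endpoint. We can therefore delete all but one edge at each of them, and retain connection probability at least $t_0=c'^2/(4\Delta^2)$. The result is a $g$-wire with correlation at least $t_0$. This correlation is linear in the weight of the edge at $u$, so every smaller magnitude and either sign is attainable. ∎

### 5.3. Proof of Theorem 2

Let $q=\lfloor\sqrt p\rfloor$ and $\nu=6/\sqrt q$. Put $a=\min(a_0,\theta^g)$ in the first case of the theorem, and $a=\min(a_0,t_0)$ in the second. For small enough $c$ and large $p$, we have $\nu\le a^{C_4k}$ and $\nu\le1/2$.

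Replace each edge of the model in Lemma 5 by an equivalent $g$-wire. Every cycle either lies within a wire or traverses one, so the girth is at least $g$.

Arrange $q^2$ observed variables in blocks $x^1,\dots,x^q$ of size $q$. For $S\subseteq\{1,\dots,q\}$ of size $k$, attach a copy of this model to the coordinates $S$ of each block, and leave all other observed nodes isolated. The observed distribution $P_S$ has density
$$
D_S(x)=\prod_{j=1}^q\big(1+\nu\chi_S(x^j)\big)
$$
with respect to the uniform distribution $P_0$.

The statistic $\sum_j\chi_S(x^j)$ has mean $6\sqrt q$ under $P_S$, and mean zero under $P_0$ and under $P_{S'}$ for $S'\ne S$. Its variance is always at most $q$. Chebyshev's inequality at the threshold $3\sqrt q$ gives
$$
d_{\mathrm{TV}}(P_S,P_0)\ge\tfrac79,\qquad d_{\mathrm{TV}}(P_S,P_{S'})\ge\tfrac79.\tag{8}
$$

*Part 1.* We apply the standard orthogonality argument [9]. The functions $D_S-1$ are orthogonal in $L^2(P_0)$, with squared norms $(1+\nu^2)^q-1\le e^{36}$. By Bessel's inequality, the expectation of a query under $P_0$ is a valid answer for all but $e^{36}/\tau^2$ of the sets $S$.

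Let the oracle give this answer whenever it is valid, and fix the learner's randomness. For all but $Ne^{36}/\tau^2$ sets, the learner sees the same answers and returns the same output. By (8), that output is correct for at most one set. Averaging over the randomness gives
$$
Ne^{36}/\tau^2+1\ge\tfrac23\binom qk .
$$
Since $k=O(\log p)$, we have $\binom qk\ge p^{k/3}$ for large $p$, and the claim follows.

*Part 2.* Keep each sample of the sparse parity problem with probability $2\nu$, and otherwise replace it by a uniform vector. Concatenate $q$ such samples and pad with uniform bits. The result is a sample from $P_S$ in the planted case, and from $P_0$ otherwise. Both distributions belong to the class.

Run the learner to obtain $Q$. When it succeeds, $d_{\mathrm{TV}}(Q,P_0)$ is at most $1/3$ in the uniform case, and at least $4/9$ in the planted case, by (8). This distance equals $\mathbb E_{P_0}\max(1-2^pQ(X),0)$, so a constant number of evaluations of $Q$ separates the cases with probability $0.99$. Repetition amplifies the overall success probability. ∎

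## 6. Conclusion

We determined how the cost of learning an Ising model with arbitrary hidden nodes depends on its girth. In the uniqueness regime, the exponent has order $1+(\log p)/g$, so logarithmic girth is exactly what polynomial time requires, in the sense of Theorem 2. Above the threshold, large girth no longer suffices.

Our learner is improper, and its constants deteriorate as $\alpha$ approaches one. The critical case $\alpha=1$ and proper learning remain open.

## References

1. N. Alon, I. Benjamini and A. Stacey (2004). Percolation on finite graphs and isoperimetric inequalities. *Ann. Probab.* 32.
2. A. Anandkumar and R. Valluvan (2013). Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Ann. Statist.* 41.
3. A. Bogdanov, E. Mossel and S. Vadhan (2008). The complexity of distinguishing Markov random fields. *RANDOM*.
4. G. Bresler (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
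5. G. Bresler, F. Koehler and A. Moitra (2019). Learning restricted Boltzmann machines via influence maximization. *STOC*.
6. G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan (2026). Low-degree learning from localization schemes. arXiv:2604.06109.
7. Z. Chen, K. Liu and E. Vigoda (2020). Rapid mixing of Glauber dynamics up to uniqueness via contraction. *FOCS*.
8. M. Cryan, L. A. Goldberg and P. W. Goldberg (2001). Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.* 31.
9. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
10. S. Goel (2020). Learning Ising and Potts models with latent variables. *AISTATS*.
11. G. Grimmett (2006). *The Random-Cluster Model*. Springer.
12. M. Jaggi (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.
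13. V. Kandiros, C. Daskalakis, Y. Dagan and D. Choo (2023). Learning and testing latent-tree Ising models efficiently. *COLT*.
14. A. Klivans and R. Meka (2017). Learning graphical models using multiplicative weights. *FOCS*.
15. E. Lubetzky and A. Sly (2010). Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.* 153.
16. A. Moitra, E. Mossel and C. Sandon (2021). Learning to sample from censored Markov random fields. *COLT*.
17. E. Mossel and S. Roch (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.
18. P. Paredes (2021). Spectrum preserving short cycle removal on regular graphs. *STACS*.
19. A. Risteski and T.-D. Vuong (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.
20. S. Shao and Y. Sun (2021). Contraction: A unified perspective of correlation decay and zero-freeness of 2-spin systems. *J. Stat. Phys.* 185.
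21. D. Weitz (2006). Counting independent sets up to the tree threshold. *STOC*.
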